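# A Memory Threshold for the Spectral Conjugate Gradient Like Method on Monotone Equations without Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** The spectral conjugate gradient like projection method SCPM has a descent parameter $c$, a memory parameter $\tau$ and an initial step $\kappa$. We study it on unconstrained monotone $L$-Lipschitz equations that need not have a solution, and ask whether the residuals tend to the least residual vector $v$. The answer changes at $\tau=c$. If $\tau<c$, they do whenever $c\kappa L$ is below an explicit bound, at the last-iterate rate $o(k^{-1/2})$ when $v$ is attained. The remaining results assume a small line search constant. The bound cannot be raised by five percent, and if $\tau\ge c$, convergence can fail for every step size. If $\tau>c$, the error does not even vanish with the step: its worst-case limiting size lies between $\sqrt2$ and $2$ times $\sqrt{\tau^2/c^2-1}\,\|v\|$. The step bound and the constant $2$ are exact for a class of directions containing SCPM.

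**MSC:** 65K05; 47H05; 90C56

**Keywords:** monotone equations; conjugate gradient method; projection method; infeasibility; least residual

## 1. Introduction

We consider the equation
$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$
where $F$ is monotone and $L$-Lipschitz. The closure of the range of $F$ has a unique element $v$ of least norm, which we call the *least residual vector*. A nonzero $v$ shows that (1.1) has no solution, and measures how far it is from having one.

Many derivative-free methods for (1.1) combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [1]; see, for instance, [2, 3]. Ibrahim, Muangchoo, Abubakar, Adedokun and Mohammad [4] built such a method, SCPM, from the parameter of Kamandi and Amini [5]. Their Theorem 3.5 concludes that $\liminf\|F(x_k)\|=0$. Its hypotheses do not include the existence of a solution, but its proof uses one, and a nonzero constant map shows that some further hypothesis is needed. The natural replacement for the conclusion is
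$$\liminf_{k\to\infty}\|F(x_k)\|=\|v\|. \tag{1.2}$$

Statements of this type are classical for averaged nonexpansive maps [6, 7] and products of resolvents [8]. They are the basis of recent work on infeasibility detection [9–11]. Those arguments rest on nonexpansiveness, whereas SCPM uses a line search and remembers its previous direction. For the extragradient method on solvable problems, the last-iterate rate $O(k^{-1/2})$ is known [12, 13]. We know of no published result that describes how conjugate gradient memory affects (1.2).

The memory of SCPM has a special form. Its direction is $-cF(x_k)$ plus a term orthogonal to $F(x_k)$. When $F(x_k)$ changes slowly, the angle $\varphi_k$ between the direction and $-F(x_k)$ approximately obeys
$$\tan\varphi_{k+1}=(\tau/c)\sin\varphi_k .$$
The angle therefore dies out if $\tau<c$ and persists if $\tau>c$. The analysis in [4] does not distinguish these cases. We show that they decide (1.2).

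Put $\theta=\tau/c$ and $a=c\kappa L$, where $\kappa$ is the initial trial step. Except for the convergence statement in (i), the following results assume that the line search constant satisfies $\sigma\max\{\kappa,c\kappa\}(1+\theta^2)<1$.

(i) If $\theta<1$ and $a+\theta\sqrt{1+a^2}<1$, then $F(x_k)\to v$. The rate is $o(k^{-1/2})$ when $v$ is attained. The resulting upper bound on $a$ cannot be raised by five percent.

(ii) If $\theta\ge1$, then for every $a>0$, (1.2) fails for some map on $\mathbb R^3$.

(iii) As $a\to0$, the worst long-run root mean square of $\|F(x_k)-v\|/\|v\|$ tends to zero if $\theta\le1$. If $\theta>1$, its limit points lie between $\sqrt2\sqrt{\theta^2-1}$ and $2\sqrt{\theta^2-1}$.

(iv) The bound in (i) and the constant $2$ in (iii) are exact for the class of directions whose memory term is no longer than that of SCPM.

We treat the unconstrained case. Remark 4.5 shows that (1.2) can fail on an orthant for every choice of parameters.

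Section 2 recalls the algorithm. Section 3 contains the convergence results and Section 4 the counterexamples. Section 5 compares the thresholds numerically, and Section 6 concludes.

## 2. Preliminaries and Algorithm

The following is assumed throughout.

**Assumption 2.1.** For all $x,y\in\mathbb R^n$,
$$(F(x)-F(y))^T(x-y)\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

Such a map is maximal monotone. Hence $I+\xi F$ is bijective for $\xi>0$, and the closure of the range of $F$ is convex [14, Chapters 20–21]. Since $v$ is the projection of $0$ onto this closure,
$$\|F(x)-v\|^2\le\|F(x)\|^2-\|v\|^2\qquad\text{for all }x. \tag{2.1}$$

For $u\neq0$, write $\hat u=u/\|u\|$, and let $\Pi_u$ be the orthogonal projection onto $u^\perp$. Write $F_k=F(x_k)$. The direction of [4] is $d_0=-F_0$ and, for $k\ge1$,
$$d_k=-\Big(c+\tau\frac{F_k^Td_{k-1}}{\|F_k\|\|d_{k-1}\|}\Big)F_k+\tau\frac{\|F_k\|}{\|d_{k-1}\|}d_{k-1}
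=-cF_k+\tau\|F_k\|\,\Pi_{F_k}\hat d_{k-1}. \tag{2.2}$$

**Algorithm 2.2 (SCPM on $\mathbb R^n$).**

**Input.** A point $x_0$, constants $c,\tau,\kappa,\sigma>0$, and $\rho\in(0,1)$.

**Step 0.** Stop if $F_k=0$. Otherwise compute $d_k$.

**Step 1.** Let $t_k$ be the largest $\kappa\rho^i$, $i\ge0$, such that $w_k=x_k+t_kd_k$ and $G_k=F(w_k)$ satisfy
$$-G_k^Td_k\ge\sigma t_k\|d_k\|^2 .$$

**Step 2.** Set $x_{k+1}=x_k-\xi_kG_k$, where $\xi_k=G_k^T(x_k-w_k)/\|G_k\|^2$. Increase $k$ and return to Step 0.

The minus sign in Step 1 is missing from (2.14) of [4], but is used in the proofs there. We consider only runs that do not stop.

Put $p_0=F_0$ and $h_0=t_0$. For $k\ge1$, put $p_k=-d_k/c$ and $h_k=ct_k$. Then $w_k=x_k-h_kp_k$, and Step 1 reads
$$G_k^Tp_k\ge\sigma h_k\|p_k\|^2. \tag{2.3}$$
Write $p_k=F_k+e_k$, so that $e_0=0$. For SCPM and $k\geq1$, the memory term is $e_k=\theta\|F_k\|\Pi_{F_k}\hat p_{k-1}$. More generally, we call the directions *admissible* if $e_0=0$ and
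$$e_k\perp F_k,\qquad \|e_k\|\le\theta\|\Pi_{p_{k-1}}F_k\|\qquad(k\ge1). \tag{2.4}$$
SCPM satisfies (2.4) with equality. Sections 2 and 3 apply to all admissible directions.

With $\Theta=\sqrt{1+\theta^2}$, we have $F_k^Tp_k=\|F_k\|^2$ and $\|F_k\|\le\|p_k\|\le\Theta\|F_k\|$. Finally, put $y_k=\Pi_{G_k}p_k$. Step 2 gives
$$x_{k+1}-w_k=h_ky_k. \tag{2.5}$$

**Lemma 2.3.** *Every trial value of $h_k$ not exceeding $1/(\Theta^2(L+\sigma))$ satisfies (2.3). There are $h_-,\xi_->0$, depending only on $L$ and the parameters, such that*
$$h_k\ge h_-,\qquad \xi_-\le\xi_k\le1/\sigma,\qquad \|G_k\|\ge\sigma h_k\|p_k\|.$$

*Proof.* For $h>0$ we have $F(x_k-hp_k)^Tp_k\ge(\Theta^{-2}-Lh)\|p_k\|^2$. This gives the first assertion and the existence of $h_-$. The bound on $\|G_k\|$ follows from (2.3), and it gives $\xi_k\le h_k\|p_k\|/\|G_k\|\le1/\sigma$. Also $\|G_k\|\le(1+Lh_k)\|p_k\|$, so $\xi_k\ge\sigma h_k^2/(1+Lh_k)^2$. The last expression increases with $h_k$. □

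## 3. Global Convergence

There may be no solution with which to compare $x_k$. We compare it instead with a proximal point sequence that uses the same steps. Given $z_0$, define
$$z_{k+1}=(I+\xi_kF)^{-1}z_k,\qquad u_k=F(z_{k+1}),\qquad D_k=x_k-z_k .$$
The first assertion below is classical (compare [8]); we include its proof.

**Lemma 3.1.** *We have $\|u_k\|\le\|F(z_0)\|$ and $u_k\to v$. Moreover,*
$$\|D_{k+1}\|^2\le\|D_k\|^2-\xi_k^2\|G_k-u_k\|^2-2\xi_kh_k(G_k-u_k)^Ty_k. \tag{3.1}$$

*Proof.* Monotonicity at $z_k$ and $z_{k+1}$ gives $(u_k-F(z_k))^Tu_k\le0$, so $\|F(z_k)\|$ is nonincreasing. For a second sequence started at any $z_0'$, monotonicity gives
$$\|z_k-z_k'\|^2\ge\|z_{k+1}-z_{k+1}'\|^2+\xi_k^2\|u_k-u_k'\|^2 .$$
Hence $u_k-u_k'\to0$ and $\lim\|u_k\|\le\|F(z_0')\|$. Taking the infimum over $z_0'$ and using (2.1), we get $u_k\to v$.

Next, expand the square of $D_k=D_{k+1}+\xi_k(G_k-u_k)$. By (2.5), $D_{k+1}=(w_k-z_{k+1})+h_ky_k$. By monotonicity, $(G_k-u_k)^T(w_k-z_{k+1})\ge0$. This proves (3.1). □

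**Theorem 3.2.** *For all parameter values there is $C$, depending only on them and on $L$, such that*
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\|F_k\|^2\le C\|v\|^2 .$$
*In particular, (1.2) holds whenever $v=0$, even if $F$ has no zero.*

*Proof.* Use $G_k\perp y_k$, $h_k\|y_k\|\le\|G_k\|/\sigma$ and $\xi_k\le1/\sigma$ in (3.1). This gives
$$\|D_{k+1}\|^2-\|D_k\|^2\le-\xi_k^2\|G_k\|^2+\frac4\sigma\xi_k\|G_k\|\|u_k\|\le-\frac12\xi_k^2\|G_k\|^2+\frac8{\sigma^2}\|u_k\|^2 .$$
Now sum, and use $\xi_k\|G_k\|\ge\xi_-\sigma h_-\|F_k\|$ and $u_k\to v$. □

To obtain convergence to a nonzero $v$, we must control the memory. The next lemma adapts the idea behind the decrease of the extragradient residual [12, 13]. Its second inequality accounts for (2.4).

**Lemma 3.3.** *For $k\ge1$,*
$$\|F_{k+1}\|^2\le\|F_k\|^2-\|\Pi_{G_k}F_k\|^2+a^2\|y_k\|^2, \tag{3.2}$$
$$\|e_{k+1}\|\le\theta\sqrt{1+a^2}\,\|y_k\|. \tag{3.3}$$

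*Proof.* Write $F_{k+1}=s\hat G_k+r$ with $r\perp G_k$. Apply Assumption 2.1 to $x_{k+1}$ and $w_k$, and use (2.5) and $h_k\le c\kappa$. We obtain
$$(s-\|G_k\|)^2+\|r\|^2\le a^2\|y_k\|^2,\qquad r^Ty_k\ge0 .$$
Monotonicity at $x_{k+1}$ and $x_k$ gives $s\le F_k^T\hat G_k$.

If $s<0$, then $\|F_{k+1}\|\le a\|y_k\|$, and both claims follow.

Suppose $s\ge0$. Then $s^2\le\|F_k\|^2-\|\Pi_{G_k}F_k\|^2$, which gives (3.2). Let $\psi$ be the angle between $G_k$ and $p_k$. It is acute by (2.3), and $\sin\psi=\|y_k\|/\|p_k\|$. Now
$$F_{k+1}^T\hat p_k=s\cos\psi+\frac{r^Ty_k}{\|p_k\|}\ge s\cos\psi\ge0 .$$
Since $s\le\|F_k\|\le\|p_k\|$, it follows that
$$\|\Pi_{p_k}F_{k+1}\|^2\le s^2\sin^2\psi+\|r\|^2\le(1+a^2)\|y_k\|^2 .$$
Together with (2.4), this proves (3.3). □

For $0<\theta<1$, the inequality $a+\theta\sqrt{1+a^2}<1$ is equivalent to $a<a_0(\theta)$, where
$$a_0(\theta)=\frac{1-\theta^2}{1+\theta\sqrt{2-\theta^2}} .$$

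**Theorem 3.4.** *Let $\theta<1$ and $a<a_0(\theta)$. Then $F(x_k)\to v$ and $F(w_k)\to v$. If $v$ is a value of $F$, then $\|F(x_k)-v\|=o(k^{-1/2})$.*

*Proof.* Put $\eta=\theta\sqrt{1+a^2}<1-a$ and
$$V_k=\|F_k\|^2+\frac{1-\eta}{\eta}\|e_k\|^2 .$$
Since $y_k=\Pi_{G_k}F_k+\Pi_{G_k}e_k$, convexity of the squared norm gives
$$\|y_k\|^2\le\frac{\|\Pi_{G_k}F_k\|^2}{1-\eta}+\frac{\|e_k\|^2}{\eta}.$$
Combining this with Lemma 3.3, we find
$$V_{k+1}\le V_k-\big((1-\eta)^2-a^2\big)\|y_k\|^2\qquad(k\ge1).$$
Thus $\sum\|y_k\|^2<\infty$, and $\sum\|e_k\|^2<\infty$ by (3.3). By Young's inequality, (3.1) implies
$$\|D_{k+1}\|^2\le\|D_k\|^2-\tfrac12\xi_k^2\|G_k-u_k\|^2+2h_k^2\|y_k\|^2 .$$
So $D_k$ is bounded and $\sum\|G_k-u_k\|^2<\infty$. Since $\|F_{k+1}-G_k\|\le a\|y_k\|$ for $k\geq1$, also $\sum\|F_{k+1}-u_k\|^2<\infty$. Both limits now follow from Lemma 3.1.

Suppose $F(z_0)=v$. Lemma 3.1 and (2.1) give $u_k=v$, so $z_k=z_0-S_kv$ with $S_k=\sum_{j<k}\xi_j\ge k\xi_-$. In particular, $\sum\|F_k-v\|^2<\infty$. Monotonicity at $x_k$ and $z_0$ gives
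$$S_k\,(F_k-v)^Tv\le\|F_k-v\|\,\|D_k\| .$$
By the Cauchy–Schwarz inequality, the nonnegative numbers $(F_k-v)^Tv$ are summable. Hence $V_k-\|v\|^2$ is nonnegative, nonincreasing for $k\ge1$, and summable, so it is $o(1/k)$. Inequality (2.1) completes the proof. □

The last result of this section covers every $\theta$. Put
$$\ell=\sqrt{\max\{\theta^2-1,0\}},\qquad \Phi(T)=\frac{\theta T}{\sqrt{1+T^2}},\qquad T_k=\frac{\|e_k\|}{\|F_k\|}.$$
The largest fixed point of $\Phi$ is $\ell$.

**Theorem 3.5.** *Suppose $a+\sigma c\kappa\le\Theta^{-2}$. As $a\to0$,*
$$\limsup_{N\to\infty}\Big(\frac1N\sum_{k<N}\|F_k-v\|^2\Big)^{1/2}\le\big(2\ell+o(1)\big)\|v\|,$$
*where the term $o(1)$ depends only on $a$ and $\theta$.*

*Proof.* By Lemma 2.3, $h_k=h:=c\kappa$ for $k\ge1$. The constants in this proof depend only on $\theta$.

We have $\|F_{k+1}-F_k\|\le a\Theta\|F_k\|$. The sine of the angle between two lines is a metric, so (2.4) gives $T_{k+1}\le\Phi(T_k)+\theta\Theta a$. Therefore $\limsup T_k\le\ell_a$, where $\ell_a$ is the largest solution of $T=\Phi(T)+\theta\Theta a$. Note that $\ell_a\to\ell$ as $a\to0$.

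Since $e_k\perp F_k$,
$$v^Te_k\le T_k\|F_k\|\|\Pi_{F_k}v\|\le T_k\|v\|\|F_k-v\| . \tag{3.4}$$
The last step uses $\|F_k\|\|\Pi_{F_k}v\|=\|v\|\operatorname{dist}(F_k,\mathbb Rv)$.

Next, $G_k=F_k+O(a\|F_k\|)$. Hence $\xi_k=h(1+O(a))$ and $y_k=e_k+O(a\|F_k\|)$. Summing (3.1) and using $G_k\perp y_k$, we obtain
$$\sum_{k=1}^N\big(\|F_k-u_k\|^2-2u_k^Te_k\big)\le\frac{\|D_1\|^2}{h^2}+Ca\sum_{k=1}^N\big(\|F_k\|^2+\|u_k\|^2\big).$$
Let $M$ be the upper limit in the statement, which is finite by Theorem 3.2. Divide by $N$, and use $u_k\to v$, (3.4) and the Cauchy–Schwarz inequality. We get
$$M^2\le2\ell_a\|v\|M+C'a\,(M^2+\|v\|^2),$$
and the claim follows. □

## 4. Sharpness

This section uses one more hypothesis, which lets the first trial step pass the line search in our examples. For the parameters tested in [4], its left side is $1.01\times10^{-4}$.

**Assumption 4.1.** $\sigma\max\{\kappa,c\kappa\}(1+\theta^2)<1$.

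We say that a rule for the directions *fails* if there are a monotone $L$-Lipschitz map on $\mathbb R^3$ attaining its least residual vector $v$, and a starting point, such that
$$\liminf\|F(x_k)\|>\|v\|\quad\text{and}\quad\liminf\|F(w_k)\|>\|v\| .$$

We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and call the real coordinate the *height*. We measure $x$ in units of $c\kappa$. The Lipschitz bound then becomes $a$, and the first trial point is $x_k-p_k$ for $k\ge1$. For $k=0$ it is $x_0-tp_0$, where $t=1/c$. In every example, $v=(0,1)$.

For $\vartheta\in\mathbb C$ with $|\vartheta|\le\theta$, consider the rule
$$e_k=(\operatorname{Re}\vartheta)\,\tilde e_k+(\operatorname{Im}\vartheta)\,\hat F_k\times\tilde e_k,\qquad \tilde e_k=\|F_k\|\Pi_{F_k}\hat p_{k-1}. \tag{4.1}$$
It is admissible, and $\vartheta=\theta$ gives SCPM. Define
$$\Delta(z,m,\vartheta)=(z-1+m)(z-\vartheta)-m^2(1-\vartheta)z,$$
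$$Q=\{m\in\mathbb C:\operatorname{Re}m>0,\ \operatorname{Im}m<0,\ |m|<a\}.$$

**Lemma 4.2.** *Suppose Assumption 4.1 holds, and $\Delta(z,m_0,\vartheta)=0$ for some $m_0\in Q$ and some $z\notin\{1,\vartheta\}$ with $|z|=1$. Then rule (4.1) fails.*

*Proof.* We construct a run that lies on a helix, with $F_k=(z^{k-1}r,1)$ for $k\ge1$ and a small $r>0$. We use the following consequence of the winding number three times. Suppose continuous functions $f_r:\mathbb C\to\mathbb C$ converge, uniformly near a point, to a nonconstant polynomial vanishing there. Then for small $r$ they have zeros tending to that point.

*The direction.* Let the residual be $(r,1)$, and let the previous direction be a positive multiple of $(r\zeta/z,1)$. Rule (4.1) gives
$$p=\big(r+\vartheta r(\zeta/z-1),\,1\big)+O(r^2),$$
uniformly for bounded $\zeta$. We require $p=K(r\zeta,1)$ for some $K>0$. This is an equation of the form $\zeta=1+\vartheta(\zeta/z-1)+O(r)$. It has a solution
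$$\zeta\to\zeta_0=\frac{(1-\vartheta)z}{z-\vartheta}\qquad(r\to0),$$
and $K\to1$. Fix this $\zeta$.

*The map.* Let $F^0(X,s)=(mX,1)$. Start from a point with residual $(r,1)$ and take a full step with the above $p$. Then
$$G=\big(r(1-mK\zeta),1\big),\qquad x^+=x-\lambda G,\qquad\lambda=G^Tp/\|G\|^2\to1 .$$
The step is accepted for small $r$, since $G^Tp/\|p\|^2\to1>\sigma c\kappa$. The new residual equals $(zr,1)$ exactly when
$$z-1+\lambda m(1-mK\zeta)=0 .$$
As a function of $m$, the left side tends to the polynomial $z-1+m-m^2\zeta_0=\Delta(z,m,\vartheta)/(z-\vartheta)$. So there is a solution $m\to m_0$, which we fix.

One step now multiplies the complex components of the residual and of the previous direction by $z$. The iteration commutes with rotations about the vertical axis, so this repeats forever, while the height decreases. The complex components of $F_k$ and $G_k$ have constant moduli. These are nonzero because $r>0$ and $z\ne1$.

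*The start.* It remains to reach this state with $p_0=F_0$. With $s_+=\max\{s,0\}$, put
$$F(X,s)=(mX+bs_+,\ 1+rs_+),\qquad x_0=(rY,\,t/2).$$
Given $Y\in\mathbb C$, choose $b\in\mathbb C$ so that $F(x_0)=K_0(r\zeta/z,1)$, where $K_0=1+rt/2$. For bounded $Y$ we have $b=O(r)$.

The point $w_0=x_0-tF(x_0)$ has negative height, so $G_0=F^0(w_0)$. For small $r$ the step is accepted, since $\sigma\kappa<1$. Then $x_1=x_0-t\lambda_0G_0$ with $\lambda_0\to1$, and $x_1$ also has negative height. The complex component of $F(x_1)/r$ is continuous in $Y$ and tends to
$$m_0(1-tm_0)Y+t^2m_0^2\zeta_0/z .$$
This is nonconstant because $m_0$ is not real. We can therefore choose a bounded $Y$ with $F(x_1)=(r,1)$. From then on the run stays at negative heights, where $F=F^0$, and follows the helix.

Finally, $F$ is monotone if $|b|^2\le4r\operatorname{Re}m$, and its Lipschitz constant is at most $|m|+|b|+r$. For small $r$ it is therefore monotone and $a$-Lipschitz. Its last component is at least $1$ and $F(0,0)=(0,1)$, so $v=(0,1)$ is attained. □

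For $0<\theta<1$, let $a_1(\theta)$ be the positive root of
$$q(a)=\theta^2(1-\theta)a^4+(1+\theta+2\theta^2-2\theta^3)a^2-(1-\theta)^2(1+\theta).$$

**Theorem 4.3.** *Suppose Assumption 4.1 holds.*

*(a) If $\theta<1$ and $a>a_1(\theta)$, then SCPM fails.*

*(b) If $\theta=1$, then SCPM fails for every $a>0$.*

*(c) If $\theta<1$ and $a>a_0(\theta)$, then some admissible rule fails.*

*Proof.* (a) Choose $\alpha\in(a_1(\theta),a)$. Then $\Delta(z,-i\alpha,\theta)=z^2-Bz+C$, where
$$B=1+\theta-\alpha^2(1-\theta)+i\alpha,\qquad C=\theta(1+i\alpha).$$
Suppose both roots $z_1,z_2$ lie in the closed unit disc. Then we have the Schur–Cohn inequality
$$|B-\bar BC|=\big|z_1(1-|z_2|^2)+z_2(1-|z_1|^2)\big|\le1-|C|^2 .$$
On the other hand,
$$B-\bar BC=1-|C|^2-\alpha^2(1-\theta)+i\alpha(1-\theta)(1+\theta+\theta\alpha^2),$$
and therefore
$$|B-\bar BC|^2-(1-|C|^2)^2=\alpha^2(1-\theta)\,q(\alpha)>0 .$$
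So one root lies outside the closed disc, and the same is true for $m\in Q$ near $-i\alpha$.

For small real $m>0$, the roots are $1-m+O(m^2)$ and $\theta+O(m)$. Both lie in the open disc, and the same is true for nearby $m\in Q$. Since $Q$ is connected, there is a root with $|z|=1$ for some $m_0\in Q$. This root is not $\theta$. It is not $1$ either, because $\Delta(1,m_0,\theta)=(1-\theta)m_0(1-m_0)\ne0$. Apply Lemma 4.2.

(b) Take $z=e^{i\omega}$ and $m_0=1-z$ with small $\omega>0$, and apply Lemma 4.2 with $\vartheta=1$.

(c) The equation $\Delta=0$ is solved by
$$\vartheta(z,m)=\frac{z\,(z-1+m-m^2)}{(1-m)\big((1+m)z-1\big)} .$$
Choose $\alpha$ with $a_0(\theta)<\alpha<\min\{a,1\}$, and put
$$z=\frac{1-\alpha+i}{1+i(1-\alpha)} .$$
Then $|z|=1$ and $z\ne1$. Substitution gives $\vartheta(z,-i\alpha)=(1-\alpha)z/(1+i\alpha)$, whose modulus is less than $\theta$. By continuity, $|\vartheta(z,m_0)|<\theta$ for some $m_0\in Q$ near $-i\alpha$. Apply Lemma 4.2. □

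For $\theta>1$ the failure is much larger, and it occurs on a linear system. The direction $\hat p_k$ follows $\hat F_k$ at a nearly fixed angular distance, as the rear wheel of a bicycle follows the front wheel (see [15] for this geometry). This lag cancels the damping that the trial step normally provides.

**Theorem 4.4.** *Suppose Assumption 4.1 holds and $\theta>1$. Let $F(X,s)=(-iaX,1)$. For all small $a$, there is a starting point from which SCPM satisfies*
$$\|F(x_k)-v\|=\sqrt2\,\ell+O(a)\qquad\text{for all }k .$$
*There are also admissible directions and a starting point for which $\|F(x_k)-v\|=2\ell+O(a)$ for all $k$. The same estimates hold at $w_k$, and the constants depend only on $\theta$ and $c$. In particular, SCPM fails for every $a>0$.*

*Proof.* The linear part of $F$ is skew, so $G_k^Tp_k=\|F_k\|^2\ge\Theta^{-2}\|p_k\|^2$. By Assumption 4.1, every first trial step is accepted.

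*One step.* Write $F_k=(\delta,1)$, $R=|\delta|$ and $S=\sqrt{1+R^2}$, and mark the next iterate by $+$. All estimates are uniform while $R$ stays in a fixed compact subset of $(0,\infty)$. The vectors
$$\mathbf n=(-\delta/R,\,R)/S,\qquad \mathbf t=(i\delta/R,\,0)$$
form an orthonormal basis of $F_k^\perp$. Write $e_k=S(A\mathbf n-B\mathbf t)$, so that $T=T_k=\sqrt{A^2+B^2}\le\theta$.

Let $k\ge1$, and let $P$ be the complex component of $p_k$. Then $G_k=(\gamma,1)$ with $\gamma=\delta+iaP$. Also $\delta^+=\delta+ia\lambda\gamma$ with $\lambda=1+O(a)$. The identity $F_k^Tp_k=S^2$ gives $\operatorname{Re}(\bar\delta P)=R^2-AR$. Hence
$$(R^+)^2-R^2=a^2\big(\lambda^2|\gamma|^2-2\lambda\operatorname{Re}(\bar\delta P)\big)=a^2(2AR-R^2)+O(a^3). \tag{4.2}$$

Put $\omega=a/S$. Since $\delta^+=e^{ia}\delta+O(a^2)$,
$$\mathbf n^+=\mathbf n-\omega\mathbf t+O(a^2),\qquad \mathbf t^+=\mathbf t+\omega(\mathbf n-R\hat F_k)+O(a^2).$$
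We have $p_k=S(\hat F_k+A\mathbf n-B\mathbf t)$. So, with $g=\theta/\sqrt{1+T^2}$, SCPM gives
$$A^+=g\big(A+\omega B+O(a^2)\big),\qquad B^+=g\big(B+\omega(R-A)+O(a^2)\big). \tag{4.3}$$
In particular,
$$T^+=\Phi(T)+O(a). \tag{4.4}$$
At $k=0$ the same formulas hold with $A=B=0$ and with $a/c$ in place of $a$. Below, $b_1,b_2,b_3$ denote positive constants. We have $A_1=O(a^2)$ and $B_1\ge b_1a$.

Start SCPM with $R_0^2=2\ell^2$. We argue inductively under the hypothesis $|R^2-2\ell^2|\le\ell^2/2$, which will be recovered below with room to spare.

*The memory builds up.* Let $J=\lceil a^{-1/2}\rceil$. For $k\le J$, (4.2) gives $R_k^2=2\ell^2+O(a^{3/2})$. As long as $B>0$ and $|A|\le R/2$, (4.3) gives
$$B^+\ge g(B+b_2a),\qquad \frac{|A^+|}{B^+}\le\frac{|A|+aB+O(a^2)}{B+b_2a}\le\frac{|A|}{B}+O(a).$$
By induction, $B_k>0$ and $|A_k|/B_k=O(ka)=O(\sqrt a)$ for $1\le k\le J$. It follows that $T^+\ge gB\ge(1-O(a))\Phi(T)$, that is,
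$$(T^+)^{-2}\le(1+O(a))\,\theta^{-2}(1+T^{-2}). \tag{4.5}$$
Since $T_1^{-2}=O(a^{-2})$, iterating (4.5) gives $T_J\ge\ell-O(a)$.

The function $\Phi$ is increasing and $\Phi'(\ell)=\theta^{-2}<1$. So for a large constant $C$, (4.4) preserves both intervals $[0,\ell+Ca]$ and $[\ell-Ca,\ell+Ca]$. Thus $T_k=\ell+O(a)$ for all $k\ge J$.

*The memory locks.* For $k\ge J$, write $A=T\sin\chi$ and $B=T\cos\chi$, with $\chi_J=O(\sqrt a)$. By (4.3),
$$\chi^+=\chi+\omega\Big(1-\frac R\ell\sin\chi\Big)+O(a^2).$$
Put $\chi_*=\arcsin(\ell/R)$, which lies in $(0,0.96)$ and changes by $O(a^2)$ per step. Put $\varepsilon=\chi-\chi_*$. Then
$$1-\frac R\ell\sin\chi=-\frac{2R}\ell\cos\Big(\chi_*+\frac\varepsilon2\Big)\sin\frac\varepsilon2 .$$
For $|\varepsilon|\le1$ the cosine is bounded below by a positive constant, so
$$|\varepsilon^+|\le(1-b_3a)|\varepsilon|+O(a^2).$$
As $|\varepsilon_J|=\pi/4+o(1)$, we have $|\varepsilon_k|\le1$ and $|\varepsilon_k|\le(1-b_3a)^{k-J}+O(a)$ for all $k\ge J$.

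Now $AR=\ell^2+O(|\varepsilon|+a)$. With $E=R^2-2\ell^2$, equation (4.2) becomes
$$E^+=(1-a^2)E+O(a^2|\varepsilon|+a^3).$$
Summing the two geometric series gives $E_k=O(a)$, uniformly in $k$. This recovers the inductive hypothesis and proves the first assertion.

*Admissible directions.* Start with $R_0=2\ell$. At each step take $B=0$ and $A=T$, with $T$ as large as (2.4) allows. Then $T^+$ is the norm of the pair in (4.3). So (4.4) holds, $T_1\ge b_1a$, and $T^+\ge g(T-O(a^2))$. By induction, $T_k\ge b_1a$ and (4.5) holds. As before, $T_k=\ell+O(a)$ for $k\ge J$. Equation (4.2) then gives
$$R^+-2\ell=(1-a^2/2)(R-2\ell)+O(a^3),$$
so $R_k=2\ell+O(a)$ for all $k$.

In both cases $G_k=F_k+O(a)$. The last assertion holds because a map with a smaller Lipschitz constant is also $L$-Lipschitz. □

**Remark 4.5.** In [4], Step 2 is followed by a projection onto a closed convex set $\Omega$. In that setting, even Theorem 3.2 has no analogue with $\inf_\Omega\|F\|$ in place of $\|v\|$.

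Return to the original units. Let $\Omega=\mathbb R^3_+$, with coordinates $(X_1,X_2,X_3)$, and let $K=2+\max\{\kappa,c\kappa\}$. Take $F=\nabla f$, where
$$f=\phi+H(X_3+K-\phi),\qquad \phi=\sqrt{1+X_1^2+X_2^2}-X_1,\qquad H'(u)=\min\{\max\{u,0\},1\}.$$
The function $f$ is convex in $(\phi,X_3)$ and nondecreasing in the convex function $\phi$, so it is convex. Its gradient $((1-H')\nabla\phi,\,H')$ is Lipschitz.

Along the curve $X_3=0$, $\phi=K$ in $\Omega$, we have $F=(-K,X_2,0)/(X_1+K)\to0$ as $X_1\to\infty$. Thus $\inf_\Omega\|F\|=0$. However, $F=(0,0,1)$ at the origin and at every trial point generated from it. The projected iteration therefore stays at the origin. The same holds for $\epsilon F$ with $0<\epsilon\le1$, so $L$ can be arbitrarily small.

## 5. Numerical Values of the Thresholds

For $\theta<1$, Theorems 3.4 and 4.3 place the critical value of $a$ for SCPM between $a_0(\theta)$ and $a_1(\theta)$. This interval is short.

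**Proposition 5.1.** *For $0<\theta<1$, we have $a_1(\theta)<1.05\,a_0(\theta)$. As $\theta\to0$ or $\theta\to1$, both $a_0(\theta)$ and $a_1(\theta)$ are asymptotic to $1-\theta$.*

*Proof.* Dropping the quartic term of $q$ gives
$$\frac{a_1^2}{a_0^2}\le\frac{1+2\theta\sqrt{2-\theta^2}+2\theta^2-\theta^4}{1+2\theta+3\theta^2-2\theta^4}.$$
We use $2\sqrt{2-\theta^2}\le2.83-0.7\theta^2$. Then $1.1$ times the denominator exceeds the numerator by at least
$$0.1-0.63\theta+\theta^2(1.3+0.7\theta-1.2\theta^2).$$
The bracket is at least $1.2$ for $\theta\le0.7$ and at least $0.8$ for $\theta\ge0.7$. In both ranges the expression is positive, and $\sqrt{1.1}<1.05$. The asymptotic statements follow directly from the formulas for $a_0$ and $q$. □

Table 1 evaluates the two formulas.

**Table 1.** Bounds on the critical value of $c\kappa L$ for SCPM, under Assumption 4.1.

| $\tau/c$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | $\ge1$ |
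|---|---|---|---|---|---|---|
| $F(x_k)\to v$ below | 0.8676 | 0.6955 | 0.4514 | 0.2304 | 0.0959 | 0 |
| Failure above | 0.8899 | 0.7170 | 0.4595 | 0.2316 | 0.0960 | 0 |

The parameters tested in [4] are $c=\kappa=1$ and $\tau=0.1$. With them, unconstrained SCPM finds the least residual vector of every monotone map with $L\le0.867$, and misses it for some map with $L\le0.89$. This does not bear on the signal recovery experiments of [4], where the equation is constrained and solvable.

## 6. Conclusion

For unconstrained monotone Lipschitz equations and a small line search constant, short steps guarantee that SCPM finds the least residual vector exactly when $\tau<c$. When $\tau>c$, the worst-case error is of order $\sqrt{\tau^2/c^2-1}\,\|v\|$ for all sufficiently short steps.

For the admissible class, the critical step and the limiting error are determined exactly, apart from the behaviour at the boundary value $a=a_0(\theta)$. For SCPM itself two constants remain open: the critical step within $[a_0,a_1]$, and the error constant within $[\sqrt2,2]$.
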